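\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\rel}{\operatorname{rel}}
\newcommand{\var}{\operatorname{var}}

\begin{document}

\title{Tightening or Releasing a Rope\\ around a Simple Polyhedron is PSPACE-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A convex rope of a simple polygon is obtained by pulling a string taut, and it
can be computed in polynomial time. We study the same operation in space. A
rope is a curve of zero thickness which may cross itself, and the obstacle is
a single polyhedron, made of $N$ unit cubes and homeomorphic to a ball. We
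prove that the least length to which a given rope with fixed ends can be
tightened is PSPACE-hard to approximate within a factor $N$, and that
tightening it that far may require a motion of extent $2^{N^{\Omega(1)}}$. We
then show that the least length which a closed rope needs in order to slip off
the polyhedron is PSPACE-hard to approximate within any constant factor.
Conversely, a search over lists of shooting points compares this length with a
given bound in polynomial space, up to an additive error $\varepsilon$, when
the bound and $1/\varepsilon$ are written in unary.

\medskip
\noindent{\bf MSC2020:} 68U05; 68Q17; 52B55; 65D18.
\end{abstract}

\section{Introduction}
\label{sec:intro}

To plan a grasp, one has to know how a flexible tool can be laid around an
object and whether the object can get away from it. For a simple polygon,
Peshkin and Sanderson~\cite{peshkin} introduced in 1986 the convex rope: lay a
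string along the boundary from a vertex $a$ to a vertex $b$ and pull it taut.
Trang, Le and An~\cite{trang} computed it by the method of multiple shooting
of~\cite{AnHaiHoai}. They proved that repeated local shortening always
converges to the convex rope, and they named the grasping of polyhedra among
their motivations. The method has also been applied on the boundary of a convex
polytope~\cite{HoaiAnHai}.

In the plane, the best result of pulling is the shortest path in the homotopy
class of the string, which can be found in polynomial
time~\cite{hershberger}. In space, all paths from $a$ to $b$ outside a
polyhedral ball $\Pp$ are homotopic. A string can still be caught on $\Pp$,
because it may be too short to get off. The spatial version of the problem is
therefore to find, for a given rope $\gamma$,
\begin{align*}
 l^*(\gamma)=\inf\ & l(\gamma_1)\\
 \text{subject to }& (\gamma_s)_{0\le s\le1}\text{ is a continuous family of paths from $a$ to $b$, }\gamma_0=\gamma,\\
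 &\gamma_s\cap\operatorname{int}\Pp=\emptyset,\text{ and the length }l(\gamma_s)\text{ is nonincreasing in }s.
\end{align*}
For a closed rope, the corresponding quantity is the \emph{release length}, the
least length which the rope must be allowed to reach in order to come off
$\Pp$. A loop that cannot reach this length holds the object.

In 1979, Reif~\cite{reif} proved that moving a system of linked rigid bodies is
PSPACE-hard. The same holds for a non-crossing chain of rigid bars in
space~\cite{alt}. A rope has no rigid parts, and its only constraint besides
the obstacle is its total length. In 1987, Canny and Reif~\cite{canny} showed
that finding a shortest path among polyhedra is NP-hard, but that problem has a
fully polynomial approximation scheme~\cite{choi,papadimitriou}. On surfaces,
minimizing the longest curve of a homotopy is the homotopy height
problem~\cite{letscher}. For discs and annuli it has $O(\log n)$-approximation
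algorithms~\cite{chambers,harpeled}. Chambers, de Mesmay and
Ophelders~\cite{chambers}, who illustrate it by a bracelet sliding off a hand,
placed it in NP, using the fact that an optimal homotopy never needs to turn
back. In abstract graphs, Bonsma~\cite{bonsma} proved that rerouting one
shortest path into another is PSPACE-complete. We know of no earlier hardness
result for a rope of bounded length around a polyhedron. This leaves the
following questions.
\begin{itemize}
 \item Can $l^*(\gamma)$ be computed efficiently, at least approximately?
 \item If the right local updates are chosen, do polynomially many of them suffice?
 \item Can one test efficiently whether a loop holds a polyhedron, at least with a large safety factor?
\end{itemize}

The second question has a negative answer, and so have the other two unless
$\mathrm{P}=\mathrm{PSPACE}$. This holds already when $\Pp$ is a union of $N$
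unit cubes homeomorphic to a ball. It is PSPACE-hard to distinguish
$l^*(\gamma)=1$ from $l^*(\gamma)>N$ (Theorem~\ref{thm:open}). Reaching length
$N$ can take $2^{N^{\Omega(1)}}$ straight-line updates that avoid the obstacle
(Theorem~\ref{thm:slow}). For every constant $\kappa>1$ and a bound $L$ in
unary, it is PSPACE-complete to distinguish release length at most $L$ from
release length above $\kappa L$ (Theorems~\ref{thm:alg} and~\ref{thm:closed}).
These statements concern the best possible motion of a given rope. They do not
say that finding an arbitrary locally shortest path is hard.

The reduction starts from the recolouring problem of Bonsma and
Cereceda~\cite{bc}. The polyhedron resembles a long tuning fork, and the rope
passes between its prongs. There it threads one of four lanes for each vertex
of a graph, and so stores a colouring. The rope is short compared with the
fork, so all its parts between the prongs slide together. Two lanes that impose
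detours at the same distance along the fork then compete for the same slack,
which tests an edge of the graph. The use of parallel lanes with added costs,
and of recursive substitution to enlarge a gap, is close to the treatment of
min-max paths by Kasperski and Zieli\'nski~\cite{kasperski}.

Sect.~\ref{sec:prelim} fixes the terminology. Sect.~\ref{sec:construction}
describes the polyhedron and the algorithm, and Sect.~\ref{sec:correct} states
the results. Sect.~\ref{sec:conclusion} lists what remains open. All proofs are
in the Appendix.

\section{Preliminaries}
\label{sec:prelim}

A \emph{simple polycube} $\Pp\subset\mathbb{R}^3$ is a union of $N$ closed unit
cubes of the integer lattice that is homeomorphic to a closed ball. It is given
by the list of its cubes. Its \emph{free space} is
$X=\mathbb{R}^3\setminus\operatorname{int}\Pp$, and $d_X(p,q)$ is the length of
a shortest path from $p$ to $q$ in $X$.

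A \emph{rope} is a rectifiable path or closed curve in $X$. A \emph{motion} is
a homotopy $(\gamma_s)$ of ropes in $X$ which keeps the endpoints, if any,
fixed. It is an \emph{$L$-motion} if $l(\gamma_s)\le L$ for all $s$, and a
\emph{tightening} if $l(\gamma_s)$ is nonincreasing. A change of
parametrization is a motion of constant length, so we make such changes freely.
The \emph{travel} of a motion is the supremum of
$\sum_j d_{\mathcal H}(\gamma_{s_j},\gamma_{s_{j+1}})$ over all finite
sequences $s_0<s_1<\cdots$, where $d_{\mathcal H}$ is the Hausdorff distance.

\begin{definition}
For a rope $\gamma$ from $a$ to $b$, $l^*(\gamma)$ is the infimum of the
lengths of the ropes into which $\gamma$ can be tightened. For a closed rope
$\rho$, the \emph{release length} $\rel(\rho)$ is the infimum of all $L$ for
which some $L$-motion takes $\rho$ to a constant rope.
\end{definition}

A \emph{lattice rope} is a closed rope given as a list of unit edges of the
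lattice.

Let $\alpha$ and $\beta$ be proper $4$-colourings of a graph $G$. We write
$D(\alpha,\beta)$ for the least number of steps that turn $\alpha$ into
$\beta$, where a step changes the colour of one vertex and keeps the colouring
proper. If this is impossible, $D(\alpha,\beta)=\infty$.

\begin{lemma}[Bonsma and Cereceda~\cite{bc}]
\label{lem:bc}
Deciding whether $D(\alpha,\beta)<\infty$ is PSPACE-complete. Moreover, for
$j=1,2,\ldots$ there are instances of size $O(j^2)$ in which $D(\alpha,\beta)$
is finite and is $\Omega(2^j)$.
\end{lemma}

\section{The Construction and the Algorithm}
\label{sec:construction}

Fix an integer $K\ge2$ and an instance $(G,\alpha,\beta)$ with vertices
$1,\ldots,n$. We may assume that $G$ has an edge. A \emph{test} is a triple
$(u,v,c)$, where $uv$ is an edge, $u<v$ and $c\in\{1,2,3,4\}$. Number the tests
from $1$ to $m$, so $m\ge4$. Put
\[
 H=33(2n)^{K-1},\qquad M=4^K(n+2),\qquad \tau=2MH,\qquad \Delta=K\tau .
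\]
In the construction and its analysis, \emph{the third coordinate is measured in
units of $\Delta$}: the triple $(x,y,z)$ denotes the point $(x,y,\Delta z)$.
Lengths and distances are always the Euclidean ones. The rope will run in the
$x$-direction and slide in the $z$-direction, and $y$ points upwards.

\subsection{Constructing combs and mazes}

Let $w_1=6M+5$, $h_1=H+4$ and $d_1=2$.
\begin{itemize}
\item[(A)] A \emph{comb} in a box $[0,w]\times[0,h]\times[0,d]$ with $w\ge w_1$
and $h\ge h_1$ consists of $2M+1$ solid \emph{teeth}. For $1\le j\le 2M+1$,
tooth $j$ is
\begin{align*}
 &[3j-1,3j]\times[2,h]\times[0,d] &&\text{if $j$ is odd},\\
 &[3j-1,3j]\times[0,H+2]\times[0,d] &&\text{if $j$ is even}.
\end{align*}
\end{itemize}

A \emph{maze of level $k$} is a set of solid boxes inside
$[0,w_k]\times[0,h_k]\times[0,d_k]$. The maze of level $1$ is a comb. For
$k\ge2$, write $w',h',d'$ for $w_{k-1},h_{k-1},d_{k-1}$ and define
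\[
 z_i=4+(i-1)\bigl(m(d'+2)+2\bigr)\quad(1\le i\le n),
\]
\[
 w_k=n(w'+2)+2,\qquad h_k=4h'+3,\qquad d_k=z_n+4 .
\]
We use the following intervals, of lengths $w'$, $h'$ and $d'$ respectively:
\begin{align*}
 I_i&=[\,2+(i-1)(w'+2),\ i(w'+2)\,] && (1\le i\le n),\\
 J_c&=[\,(c-1)(h'+1),\ c(h'+1)-1\,] && (1\le c\le4),\\
 Z_{ij}&=z_i+[\,2+(j-1)(d'+2),\ j(d'+2)\,] && (1\le i<n,\ 1\le j\le m).
\end{align*}
Note that $Z_{ij}\subset[z_i+2,z_{i+1}-2]$. The part of the box with $x\in I_i$
is \emph{column $i$}. Its \emph{lanes} are
\[
 \Lambda^-_{ic}=I_i\times J_c\times[0,z_i-1],\qquad
 \Lambda^+_{ic}=I_i\times J_c\times[z_i+1,d_k].
\]
\begin{itemize}
\item[(B)] The maze of level $k$ consists of three kinds of pieces.

\emph{Plugs.} For each $i$ we take
\[
 I_i\times[0,\min J_{\alpha(i)}]\times[0,2]\quad\text{and}\quad
 I_i\times[\max J_{\alpha(i)},h_k]\times[0,2],
\]
and the two boxes defined in the same way with $\beta(i)$ and $[d_k-2,d_k]$.
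Boxes of zero volume are omitted.

\emph{Walls.} For each $i$ and $c=1,2,3$ we take the products of
$I_i\times[\max J_c,\min J_{c+1}]$ with $[2,z_i-1]$ and with $[z_i+1,d_k-2]$.

\emph{Inserts.} For each $i<n$ and $j\le m$, let $(u,v,c)$ be test $j$. By
translation we place a comb in $I_u\times J_c\times Z_{ij}$ and a maze of level
$k-1$ in $I_v\times J_c\times Z_{ij}$.
\end{itemize}
Thus only the lanes of $\alpha$ are open at $z=0$, and only those of $\beta$ at
$z=d_k$. The walls of column $i$ have a gap around $z=z_i$, and all tests occur
between any two consecutive gaps.

\subsection{Constructing the polyhedron and the ropes}

From now on, $w,h,d$ stand for $w_K,h_K,d_K$.
\begin{itemize}
\item[(C)] The \emph{fork} $\Pp_0$ is the union of the maze of level $K$, the
back plate $[0,w]\times[-1,h+1]\times[-3,-2]$, and the two prongs
$[0,w]\times[-1,0]\times[-2,d]$ and $[0,w]\times[h,h+1]\times[-2,d]$. Its
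\emph{slot} is $S=[0,w]\times[0,h]\times[-2,d]$.

For an integer $R\ge1$, let $\Pp_R$ be the union of $\Pp_0$ and the \emph{pole}
$[0,1]\times[h+1,h+2+R]\times[-2-1/\Delta,-2]$, which has $R+1$ cubes. Put
$a=(0,h+2+R,-2)$ and $b=(1,h+2+R,-2)$. These are vertices of the convex hull of
$\Pp_R$.
\end{itemize}

A \emph{profile of level $k$} is a step function $g$ on $[0,w_k]$ with values
in $[1,h_k-1]$ which is constant on each interval $(j,j+1)$, $j\in\mathbb Z$,
and equals $1$ on the first and the last of them. Let $\var(g)$ be the sum of
the absolute values of its jumps. The \emph{staircase} $\sigma(g,z)$ is the
graph of $g$, completed by vertical segments and placed in the plane with third
coordinate $z$.

For $k=K$, the \emph{frame} $\rho(g,z)$ is the simple closed polygon that
follows $\sigma(g,z)$ and returns through $(w+1,1,z)$, $(w+1,h+2,z)$,
$(-1,h+2,z)$ and $(-1,1,z)$. Its length is
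\begin{equation}
\label{eq:frame}
 l(\rho(g,z))=\var(g)+2(w+2)+2(h+1).
\end{equation}
In particular, $\rho(1,-1)$ is a rectangle around the upper prong.

\subsection{A search over shooting points}
\label{sec:alg}

As in the method of multiple shooting, we represent a rope by a list of points
joined by shortest paths. We then explore all lists that can be reached within
the length bound. The absolute constants $c_0\ge1$ and $r_0<1$ come from
Lemma~\ref{lem:local} in the Appendix. Coordinates in this subsection are the
ordinary ones.

\medskip
\noindent\textbf{Input:} A simple polycube $\Pp$, a lattice rope $\rho$, and
positive integers $L$ and $1/\varepsilon$ in unary.
\begin{enumerate}
\item If $l(\rho)>L$, reject. Otherwise let $\delta$ be the largest reciprocal
of an integer with $\delta\le\min\{r_0/6,\ \varepsilon/(2+6c_0)\}$. Put
$q=2(L+1)/\delta+1$ and $\eta=\delta/(5q)$. Take a lattice box $B$ whose
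interior contains $\Pp$ and $\rho$.
\item Let $\tilde d$ be the distance computed by the approximation scheme
of~\cite{choi,papadimitriou}. It satisfies $d_X\le\tilde d\le(1+\eta)d_X$ and
takes time polynomial in $1/\eta$ and in the bit size of $\Pp$ and of the two
points.
\item A \emph{state} is a nonempty cyclic list of at most $q$ points of
$X\cap B\cap\eta\mathbb{Z}^3$ in which the values of $\tilde d$ for consecutive
points are at most $2\delta$ and have sum at most $L+2\delta$. Two states are
\emph{adjacent} if one arises from the other by deleting a point.
\item Cut $\rho$ into segments of length $\delta$, starting at a vertex. By
Savitch's method~\cite{savitch}, decide whether the list of cutting points is
connected to a state with one point. If so, accept. Otherwise reject.
\end{enumerate}

\section{The Correctness of the Construction and the Algorithm}
\label{sec:correct}

\begin{proposition}
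\label{prop:size}
$\Pp_0$ and $\Pp_R$ are simple polycubes. The fork $\Pp_0$ has $(nm)^{O(K)}$
cubes and can be constructed in time $(nm)^{O(K)}$. Moreover,
\begin{equation}
\label{eq:budget}
 3w+2(n+2)(h+1)\le\tau .
\end{equation}
\end{proposition}

\begin{proposition}
\label{prop:yes}
If $D(\alpha,\beta)<\infty$, there is a $2\tau$-motion from $\rho(1,-1)$ to
$\rho(1,d+1)$ through frames $\rho(g,z)$ which are disjoint from $\Pp_0$, with
$g$ and $z\in[-1,d+1]$ varying continuously.
\end{proposition}

For the converse we allow arbitrary ropes. Call a closed rope \emph{confined}
if all its visits to points at distance at most $1$ from $S$ take place on one
subarc of length less than $K\tau$. Every closed rope shorter than $K\tau$ is
confined.

\begin{proposition}
\label{prop:no}
Consider a motion of confined closed ropes in the free space of $\Pp_0$ or
$\Pp_R$. Suppose that the first rope meets $S$ exactly in a staircase
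$\sigma(g,-1)$, which it traverses once, and that the last rope is constant or
misses $S$. Then $D(\alpha,\beta)<\infty$, and the travel of the motion is at
least $D(\alpha,\beta)-1$.
\end{proposition}

We now answer the questions of Sect.~\ref{sec:intro} in order.

\begin{theorem}
\label{thm:open}
Let the input be a simple polycube with $N$ cubes, two vertices $a,b$ of its
convex hull with $\|a-b\|=1$, and a polygonal rope $\gamma$ from $a$ to $b$
with integer vertices. It is PSPACE-hard to distinguish the following cases:
\begin{itemize}
\item[(i)] $\gamma$ can be tightened to the segment $[a,b]$, so $l^*(\gamma)=1$;
\item[(ii)] every rope reached from $\gamma$ by an $l(\gamma)$-motion has
length at least $N+1$.
\end{itemize}
If the obstacle is given instead as an orthogonal polyhedral ball with $\nu$
vertices in binary, then $N+1$ can be replaced by $2^{\nu^t}$ for any fixed
integer $t$.
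\end{theorem}

\begin{theorem}
\label{thm:slow}
There are $\theta>0$ and, for infinitely many $N$, instances of case (i) with
$l(\gamma)\le3N$ that have the following properties.
\begin{itemize}
\item[(a)] Every $l(\gamma)$-motion from $\gamma$ to a rope of length at most
$N$ has travel at least $2^{N^\theta}$.
\item[(b)] Let $\gamma=\gamma^0,\gamma^1,\ldots,\gamma^r$ be ropes from $a$ to
$b$ of length at most $l(\gamma)$, with $l(\gamma^r)\le N$. Suppose that for
each $j<r$ and some parametrizations, all paths $(1-s)\gamma^j+s\gamma^{j+1}$,
$0\le s\le1$, lie in $X$. Then $r\ge2^{N^\theta}/(6N)$.
\end{itemize}
\end{theorem}

\begin{theorem}
\label{thm:alg}
The algorithm of Sect.~\ref{sec:alg}, with $L$ and $1/\varepsilon$ in unary,
runs in polynomial space. It accepts if $\rel(\rho)\le L$ and rejects if
$\rel(\rho)>L+\varepsilon$.
\end{theorem}

\begin{theorem}
\label{thm:closed}
Fix $\kappa>1$. Given a simple polycube, a lattice rope $\rho$ and a positive
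integer $L$ in unary, the promise problem of distinguishing $\rel(\rho)\le L$
from $\rel(\rho)>\kappa L$ is PSPACE-complete. It remains hard if $\rho$ is a
rectangle and if, in the first case, $\rho$ is released by an $L$-motion whose
nonconstant ropes are simple plane polygons.
\end{theorem}

By the last sentence, the hardness in Theorem~\ref{thm:closed} does not depend
on whether a rope is allowed to cross itself.

\begin{corollary}
\label{cor:log}
Let $0<\varepsilon<1$. If the release length of a lattice rope around a simple
polycube can be approximated within a factor $(\log N)^{1-\varepsilon}$ in
polynomial time, then every problem in PSPACE can be solved in quasi-polynomial
time.
\end{corollary}

\section{Conclusion}
\label{sec:conclusion}

Local shortening finds the convex rope of a polygon. Around a polyhedral ball,
the best tightening of a rope may have to slide back and forth exponentially
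often, and its outcome is PSPACE-hard to approximate. The release length of a
loop is PSPACE-hard to approximate within any constant factor. Hence the
membership in NP known for homotopy height on annuli does not extend to space
unless $\mathrm{NP}=\mathrm{PSPACE}$. We have not determined whether the
release length is hard to approximate within a power of $N$, or whether
Theorem~\ref{thm:alg} has an analogue for $L$ in binary. The complexity of
finding some locally shortest rope in space is also not settled here.

\appendix
\section*{Appendix}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Corridors and short ropes}

A rope can double back and can use several lanes at once. We therefore read
off colours from a topological degree.

A \emph{corridor} is a box $\Lambda=[x_0,x_1]\times[y_0,y_1]\times Z\subset S$
such that the slabs $[x_0,x_1]\times[y_0-1,y_0]\times Z$ and
$[x_0,x_1]\times[y_1,y_1+1]\times Z$ lie in $\Pp_0$. It may contain solid
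pieces. Its \emph{ends} are its two faces orthogonal to the $z$-axis. By
induction on the depth of nesting, the slot, the boxes of all mazes and combs,
and all lanes are corridors.

Define $f_\Lambda:X\to\mathbb{R}/\mathbb{Z}$ to be $(x-x_0)/(x_1-x_0)$ on
$\Lambda$ and $0$ elsewhere. This map is continuous away from the ends. Indeed,
both formulas give $0$ on the faces $x=x_0$ and $x=x_1$. Near any other point
of $\partial\Lambda$ that is not on an end, all points outside $\Lambda$ are
interior to $\Pp_0$. For $\Lambda=S$, the same argument applies to the end
$z=-2$, because of the back plate.

If $f_\Lambda$ is continuous at all points of a closed rope $\rho$, the
\emph{flux} of $\rho$ through $\Lambda$ is the degree of $f_\Lambda\circ\rho$.

\begin{lemma}
\label{lem:flux}
\begin{itemize}
\item[(a)] The flux through $\Lambda$ is constant during a motion that avoids
the ends of $\Lambda$. For $S$, it is enough to avoid the end $z=d$.
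\item[(b)] If the flux is nonzero, some subarc of $\rho$ lies in $\Lambda$ and
joins the faces $x=x_0$ and $x=x_1$. If $\Lambda$ is the box of a comb, this
subarc has length at least $\tau$.
\item[(c)] Let $\Lambda_1,\ldots,\Lambda_r\subset\Lambda$ be disjoint corridors
with the same $x$-range $I$. Suppose that $\rho$ avoids the ends of $\Lambda$
and of all $\Lambda_j$, and that every point of $\rho\cap\Lambda$ with
$x\in\operatorname{int}I$ lies in some $\Lambda_j$. Then the flux through
$\Lambda$ is the sum of the fluxes through the $\Lambda_j$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) is the homotopy invariance of the degree.

(b) On some parameter interval, a lift of $f_\Lambda\circ\rho$ to $\mathbb{R}$
passes from an integer to an adjacent integer and takes no integer value in
between. This gives the subarc. In a comb, the subarc avoids the ends and
reaches the middle planes of the teeth in order. It has $y\le2$ in the middle
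plane of an odd tooth and $y\ge H+2$ in that of an even tooth, in the
coordinates of (A). Its length is thus at least $2MH=\tau$.

(c) Along $\rho$ we have $\sum_jf_{\Lambda_j}=\lambda\circ f_\Lambda$, where
$\lambda:\mathbb{R}/\mathbb{Z}\to\mathbb{R}/\mathbb{Z}$ stretches the arc
corresponding to $I$ once around the circle and sends the rest to $0$. The map
$\lambda$ has degree $1$, and the degree is additive.
\end{proof}

\begin{lemma}
\label{lem:local}
There are absolute constants $c_0\ge1$ and $0<r_0<1$ such that, in the free
space of any simple polycube, two ropes with the same endpoints and total
length $\ell\le r_0$ are joined by a $c_0\ell$-motion.
\end{lemma}

\begin{proof}
The common starting point is within $1/2$ of a lattice point $v$ in each
ordinary coordinate. In $v+(-1,1)^3$, the free space coincides with a cone $Y$
that is a union of octants. Since the polycube is a manifold with boundary, the
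link of $Y$ is a disc or a sphere. Hence there is a homogeneous piecewise
linear homeomorphism $\psi$ of $Y$ onto a half-space or onto $\mathbb{R}^3$. Up
to translation there are finitely many cones, so $\psi$ and $\psi^{-1}$
multiply lengths by at most an absolute constant $\sqrt{c_0}\ge1$. Interpolate
linearly between the images of the two ropes and apply $\psi^{-1}$. The
resulting paths have length at most $c_0\ell$. With $r_0=1/(3c_0)$ they stay in
$v+(-1,1)^3$, and so in $X$.
\end{proof}

\subsection{The proofs of the results in Sect.~\ref{sec:correct}}

\begin{proof}[The proof of Proposition~\ref{prop:size}]
Start with the back plate and add the prongs. Then add the plugs, the walls and
the inserts of the maze, in this order, treating each inserted maze in the same
way. Add the pole last. Each new box meets the union of the earlier ones in
exactly one of its own faces:
\begin{itemize}
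\item a prong or the pole is attached to the back plate;
\item a plug or a tooth is attached to the slab below or above the box of its
maze or comb;
\item the wall between $J_c$ and $J_{c+1}$ that begins at $z=2$ is attached to
the lower plug if $c<\alpha(i)$ and to the upper plug otherwise. The walls
ending at $z=d_k-2$ are attached likewise, with $\beta(i)$.
\end{itemize}
Two piecewise linear $3$-balls that meet in a common boundary disc form a ball.
So $\Pp_0$ and $\Pp_R$ are balls. All corners are lattice points.

The recurrences give $w_k\le2nw_{k-1}$, $h_k+1=4(h_{k-1}+1)$ and
$d_k\le3nm\,d_{k-1}$. The number of cubes of $\Pp_0$ is at most
$w(h+2)(d+3)\Delta=(nm)^{O(K)}$, and they can be listed in time polynomial in
this bound. Finally,
\[
 3w\le3(2n)^{K-1}\cdot11M=MH,\qquad
 2(n+2)(h+1)=2(n+2)4^{K-1}(H+5)\le MH .
\]
Adding these inequalities gives~\eqref{eq:budget}.
\end{proof}

\begin{proof}[The proof of Proposition~\ref{prop:yes}]
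Let $V_1=\tau+4M$ and $V_k=V_{k-1}+(n+1)h_k$. We show by induction that a
staircase of level $k$ can be moved from $\sigma(1,-1)$ to $\sigma(1,d_k+1)$
without touching the maze of level $k$, keeping $\var(g)\le V_k$ and
$-1\le z\le d_k+1$. We use two operations: translation in $z$, and linear
interpolation between two profiles in a fixed plane. Since $\var$ is convex, it
suffices to bound it at the two ends of each interpolation.

To pass a comb of any size, take the profile that alternates between $1$ and
$H+3$ and has its jumps at $x=3j+1$, $1\le j\le2M$. Its variation is
$2M(H+2)=V_1$, and its staircase misses the teeth. Form it one unit in front of
the comb, translate it to one unit behind the comb, and straighten it. This
also settles $k=1$.

Let $k\ge2$. For a colouring $\chi$, let $g_\chi$ equal $\min J_{\chi(i)}+1$ on
the interval $I_i$ enlarged by $1$ on each side, and $1$ on the first and last
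unit intervals. Then $\var(g_\chi)\le(n+1)h_k$, and all jumps lie outside the
columns.

If $\chi$ is proper, we can move $\sigma(g_\chi,z_i)$ to
$\sigma(g_\chi,z_{i+1})$ and back. Indeed, for each test $(u,v,c)$, at most one
of $\chi(u),\chi(v)$ equals $c$. So at most one of the two inserts in $Z_{ij}$
lies in a lane used by the staircase. In that lane we perform the motion for a
comb or for level $k-1$, and we translate the rest of the staircase so that it
stays in the same plane. This plane stays within one unit of $Z_{ij}$ and meets
no insert of another test. The variation is at most
$\var(g_\chi)+V_{k-1}\le V_k$.

If $\chi$ and $\chi'$ differ only at $i$, we can interpolate from $g_\chi$ to
$g_{\chi'}$ in the plane $z=z_i$, because column $i$ has no solid piece in that
plane.

Now form $g_\alpha$ at $z=-1$ and translate it to $z_1$. Carry out a
recolouring sequence from $\alpha$ to $\beta$, going to $z_i$ whenever vertex
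$i$ is to be recoloured. Then go to $z_n$, translate $g_\beta$ to $z=d_k+1$ and
straighten it. This completes the induction.

For $k=K$, the corresponding frames miss $\Pp_0$. We have
$\sum_{k\le K}h_k\le2h$ and $4M+4\le w$. By \eqref{eq:frame}
and~\eqref{eq:budget}, their lengths are at most
\[
 \tau+4M+2(n+1)h+2(w+2)+2(h+1)\le\tau+3w+2(n+2)(h+1)\le2\tau.\qedhere
\]
\end{proof}

\begin{proof}[The proof of Proposition~\ref{prop:no}]
Let $(\rho_s)_{0\le s\le1}$ be the motion.

\textbf{i.} \emph{The rope has a continuous position along the fork.}
Call $\zeta\in\mathbb{R}$ a \emph{position} of $\rho_s$ if $|z-\zeta|<1$ for
all $(x,y,z)\in\rho_s\cap S$. Since $\rho_s$ is confined and $\Delta=K\tau$,
the $z$-coordinate of any point of $\rho_s\cap S$ is a position. If $\rho_s$
misses $S$, every number is one. The positions of $\rho_s$ form an interval. A
position of $\rho_s$ remains a position for nearby $s$, because
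$S\cap\{|z-\zeta|\ge1\}$ is closed. A partition of unity on $[0,1]$ thus gives
a continuous choice $\zeta(s)$ of positions.

\textbf{ii.} \emph{Crossing a maze cheaply solves the recolouring problem.}
Let $C$ be the box of a maze of level $k$ in the fork, with $z$-range $Z$. A
\emph{crossing} of $C$ is a closed parameter interval on which $\zeta$ passes
from one of the values $\min Z+1$, $\max Z-1$ to the other and stays between
them, and on which the flux through $C$ is nonzero. For $k=1$ the two values
coincide, and the interval may be a single point.

\smallskip
\textbf{Claim.} \emph{Suppose that during a crossing of $C$ every rope has
length less than $k\tau$ inside $C$. Then $D(\alpha,\beta)<\infty$. Moreover,
there are at least $D(\alpha,\beta)-1$ parameter intervals with disjoint
interiors on which all ropes meet $S$ and whose end values of $\zeta$ differ by
at least $14$.}

\smallskip
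We use induction on $k$. For $k=1$ the hypothesis is impossible by
Lemma~\ref{lem:flux}(b). Let $k\ge2$ and use the coordinates of (B). After
reversing the parameter if necessary, $\zeta$ goes from $1$ to $d_k-1$.

If $\zeta(s)\le z_i-2$, then $\rho_s\cap S$ lies in $\{0<z<z_i-1\}$. In this
range, the spaces between the four lanes $\Lambda^-_{ic}$ are solid. By
Lemma~\ref{lem:flux}(c), the fluxes through these lanes add up to the flux
through $C$, which is nonzero. Let $\chi_s(i)$ be the least $c$ for which the
flux through $\Lambda^-_{ic}$ is nonzero. If $\zeta(s)\ge z_i+2$, define
$\chi_s(i)$ in the same way from the lanes $\Lambda^+_{ic}$. By
Lemma~\ref{lem:flux}(a),
\begin{equation}
\label{eq:constant}
 \chi_s(i)\text{ is constant as long as }\zeta(s)\notin(z_i-2,z_i+2).
\end{equation}
When $\zeta=1$, the rope meets $S$ only in $\{0<z<2\}$, where all lanes with
$c\ne\alpha(i)$ are filled by plugs. Their fluxes vanish by
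Lemma~\ref{lem:flux}(b). So $\chi_s=\alpha$ at the beginning of the crossing,
and likewise $\chi_s=\beta$ at its end.

A \emph{run} is a closed subinterval of the crossing at whose ends $\zeta$
takes the two values $z_i+2$ and $z_{i+1}-2$ for some $i<n$, and in whose
interior $\zeta$ lies strictly between them. These values differ by
$m(d'+2)-2\ge14$. Distinct runs have disjoint interiors, and by uniform
continuity their number $r$ is finite. By \eqref{eq:constant}, the colouring
$\chi_s$ is defined and constant on each run. Let $\chi^1,\ldots,\chi^r$ be
these colourings in order.

On a parameter interval that contains no run, $\zeta$ meets at most one of the
intervals $[z_i-2,z_i+2]$. Hence consecutive terms of
\[
 \alpha,\ \chi^1,\ \ldots,\ \chi^r,\ \beta
\]
differ in at most one vertex. If all terms are proper, then
$D(\alpha,\beta)\le r+1$, and the runs are the required intervals.

Otherwise there are a run, say between $z_i+2$ and $z_{i+1}-2$, and a test
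$(u,v,c)$, say number $j$, such that $\chi_s(u)=\chi_s(v)=c$ on the run. On
some subinterval of the run, $\zeta$ passes between $\min Z_{ij}+1$ and
$\max Z_{ij}-1$ without leaving this range. There $\rho_s\cap S$ has all its
$z$-coordinates in the interior of $Z_{ij}$. By Lemma~\ref{lem:flux}(c), the
fluxes through
\[
 C_u=I_u\times J_c\times Z_{ij}\qquad\text{and}\qquad
 C_v=I_v\times J_c\times Z_{ij}
\]
equal those through the lanes that contain them, so both are nonzero. The box
$C_u$ holds a comb, so each of these ropes has length at least $\tau$ inside
$C_u$. The box $C_v$ is disjoint from $C_u$ and holds a maze of level $k-1$.
Thus the subinterval is a crossing of $C_v$ during which every rope has length
less than $(k-1)\tau$ inside $C_v$. The induction hypothesis proves the claim.

\textbf{iii.} \emph{The maze of level $K$ is crossed.}
The rope $\rho_0$ has flux $\pm1$ through $S$, and $\zeta(0)<0$. As long as
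$\zeta\le d-1$, the rope avoids the end $z=d$, and this flux does not change.
Since $\rho_1$ is constant or misses $S$, it cannot have nonzero flux. So
$\zeta$ reaches $d-1$. Take the first such moment, and the last earlier moment
with $\zeta=1$. By Lemma~\ref{lem:flux}(c), the interval between them is a
crossing of the box of level $K$. The ropes are confined, so the claim applies
and $D(\alpha,\beta)<\infty$.

Let $[s,s']$ be one of the intervals given by the claim. Choose
$p\in\rho_s\cap S$ and $p'\in\rho_{s'}\cap S$. Then $\|p-p'\|>12\Delta$. A
point of $\rho_{s'}$ within distance $1$ of $p$ would be within distance
$\Delta$ of $p'$, as $\rho_{s'}$ is confined. This is impossible, so
$d_{\mathcal H}(\rho_s,\rho_{s'})\ge1$. Summing over the intervals gives the
bound on the travel.
\end{proof}

\begin{proof}[The proof of Theorem~\ref{thm:open}]
Take $K=3$. Let $N_0$ be the number of cubes of $\Pp_0$, and put
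$A=w+\Delta(d+3)$ and $R=\max\{A^2,N_0+1\}$. The polycube $\Pp_R$ has
$N=N_0+R+1\le2R$ cubes and can be built in polynomial time.

For $-1\le z\le d+1$, form a path $\gamma(g,z)$ from the frame $\rho(g,z)$ as
follows. Delete its top side, join $a$ to $(-1,h+2,z)$, and join $(w+1,h+2,z)$
to $b$. The two new segments lie in the convex set
\[
 U=\{y\ge h+2,\ z\ge-2\}\subset X .
\]
Each has length between $R$ and $\sqrt{R^2+A^2}\le R+\frac12$. Therefore
\begin{equation}
\label{eq:open}
 2R+\var(g)\le l(\gamma(g,z))\le2R+l(\rho(g,z)).
\end{equation}
Let $g_0$ alternate between $1$ and $H+1$, with jumps at $x=1,\ldots,4M$. Then
$\var(g_0)=2\tau$. The input rope is $\gamma=\gamma(g_0,-1)$. By
\eqref{eq:frame}, \eqref{eq:budget} and~\eqref{eq:open},
\[
 2R+2\tau\le l(\gamma)\le2R+3\tau .
\]

\textbf{\emph{Case 1:}} $D(\alpha,\beta)<\infty$. Interpolate from $g_0$ to $1$
in the plane $z=-1$. Follow the motion of Proposition~\ref{prop:yes}, with
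$\gamma(g,z)$ in place of $\rho(g,z)$. In the plane $z=d+1$, raise the bottom
side to $y=h+2$. By \eqref{eq:open} this is an $l(\gamma)$-motion
$(\gamma_s)$, and its length varies continuously. To keep the length constant,
let the rope first go vertically upwards from $a$ by
$(l(\gamma)-l(\gamma_s))/2$ and come back.

The final rope lies in $U$, and we move it linearly to $[a,b]$. During this
last motion the length is a convex function of the parameter with its minimum
at the end, so it is nonincreasing. Hence (i) holds.

\textbf{\emph{Case 2:}} $D(\alpha,\beta)=\infty$. Consider any
$l(\gamma)$-motion from $\gamma$, and close its ropes by the segment $[b,a]$. A
point within distance $1$ of $S$ is at distance at least $R+1$ from $[a,b]$.
The subarc between the first and the last visit to such a point therefore has
length at most $l(\gamma)-2(R+1)<3\tau$. So the closed ropes are confined. By
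Proposition~\ref{prop:no}, the last rope meets $S$. Its length is then at least
$2R+2\ge N+1$, and (ii) holds.

The hardness follows from Lemma~\ref{lem:bc}. For the last assertion, note that
the number $\nu$ of vertices of $\Pp_R$ does not depend on $R$. We may thus
increase $R$ to at least $2^{\nu^t}$, which takes polynomially many bits.
\end{proof}

\begin{proof}[The proof of Theorem~\ref{thm:slow}]
Apply the preceding construction to the instances of size $O(j^2)$ in
Lemma~\ref{lem:bc}. Then (i) holds, $N=j^{O(1)}$, and
$l(\gamma)\le2R+3\tau\le3N$.

(a) As in Case 2 above, the ropes of any $l(\gamma)$-motion are confined after
they are closed by $[b,a]$. Closing them does not increase Hausdorff distances.
A rope from $a$ to $b$ of length at most $N\le2R$ misses $S$. By
Proposition~\ref{prop:no}, the travel is at least
$D(\alpha,\beta)-1=\Omega(2^j)$. This exceeds $2^{N^\theta}$ for a suitable
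$\theta>0$ and all large $j$.

(b) By the convexity of length, the $r$ linear interpolations form an
$l(\gamma)$-motion. All its ropes lie within distance $3N$ of $a$, so each
interpolation has travel at most $6N$. Now apply (a).
\end{proof}

\begin{proof}[The proof of Theorem~\ref{thm:alg}]
States have polynomial size, and states and their adjacency can be recognized
in polynomial time. Savitch's method therefore uses polynomial space.

Suppose that the algorithm accepts. Fix a shortest path in $X$ for each pair of
grid points. Every state then defines a closed rope of length at most
$L+2\delta$, and the initial state defines $\rho$ itself. The ropes of adjacent
states differ in two subarcs with the same endpoints and total length at most
$6\delta\le r_0$. By Lemma~\ref{lem:local},
\[
 \rel(\rho)\le L+2\delta+6c_0\delta\le L+\varepsilon .
\]

Conversely, let $\rel(\rho)\le L$. Then $l(\rho)\le L$, and there is an
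$(L+\delta)$-motion from $\rho$ to a constant rope. The nearest point
projection onto $B$ fixes $\rho$, maps $X$ into $X$ and does not increase
lengths. So we may assume that the motion stays in $B$.

The metric $d_X$ induces the usual topology. By uniform continuity, the motion
contains ropes $\rho=\rho^0,\ldots,\rho^r$, with $\rho^r$ constant, such that
$d_X(\rho^j(t),\rho^{j+1}(t))\le\eta$ for all $t$. Choose nonempty sets $T_j$
of at most $(L+1)/\delta$ parameters which cut $\rho^j$ into arcs of length at
most $\delta$. Take $T_0$ as in step 4, and let $T_r$ have one element. Since
$X\cap B$ is a union of lattice cubes, rounding to a nearest point of
$\eta\mathbb{Z}^3$ keeps a point in $X\cap B$ and moves it by at most $\eta$ in
$d_X$.

We pass from the rounded list $\rho^j(T_j)$ to the rounded list
$\rho^{j+1}(T_{j+1})$ in three stages. First insert the points of $\rho^j$ with
parameters in $T_{j+1}$. Then replace each point by the point of $\rho^{j+1}$
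with the same parameter, by one insertion and one deletion. Finally delete the
points whose parameters are not in $T_{j+1}$.

Every list that occurs has at most $q$ points. They are within $d_X$-distance
$2\eta$ of points which lie in cyclic order on one of $\rho^j,\rho^{j+1}$ and
cut it into arcs of length at most $\delta$. So each value of $\tilde d$
exceeds the length of the corresponding arc by at most $5\eta$. These values
are at most $2\delta$, and their sum is at most $L+\delta+5\eta q=L+2\delta$.
All the lists are therefore states, and the algorithm accepts.
\end{proof}

\begin{proof}[The proof of Theorem~\ref{thm:closed}]
Membership follows from Theorem~\ref{thm:alg} with a fixed
$\varepsilon\le\kappa-1$. For the hardness, fix an integer $K>2\kappa$ and take
$\Pp_0$, $\rho=\rho(1,-1)$ and $L=2\tau$. This instance has polynomial size by
Proposition~\ref{prop:size}.

If $D(\alpha,\beta)<\infty$, follow the motion of Proposition~\ref{prop:yes}
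and shrink the final rectangle in its plane, which misses $\Pp_0$. This gives
$\rel(\rho)\le L$ by a motion through simple plane polygons. If
$D(\alpha,\beta)=\infty$, then by Proposition~\ref{prop:no} no motion through
ropes shorter than $K\tau$ takes $\rho$ to a constant rope. Hence
$\rel(\rho)\ge K\tau>\kappa L$. Lemma~\ref{lem:bc} completes the proof.
\end{proof}

\begin{proof}[The proof of Corollary~\ref{cor:log}]
In the preceding proof take $K=\lceil(\log nm)^{2/\varepsilon}\rceil$. The
instance has quasi-polynomial size, and
$\log N=O(K\log nm)=O(K^{1+\varepsilon/2})$. Hence
$(\log N)^{1-\varepsilon}=o(K)$, while the release lengths in the two cases
differ by a factor of at least $K/2$.
\end{proof}

\end{document}
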